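# How Low Is Low Rank? A Sharp Threshold for LoRA vs. Full Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear regression, Low-Rank Adaptation (LoRA) can generalize better than full fine-tuning (FFT) when the task shift is "effectively low-rank". We ask how low that rank has to be. We consider a $d_y\times d_x$ linear model fine-tuned on $n$ Gaussian samples, and we measure the effective rank of the shift by $(\sum_i\sigma_i^2)^2/\sum_i\sigma_i^4$. The answer is a threshold $r_{\rm c}$ given by

$$\frac1{r_{\rm c}}=\frac1{d_x}+\frac1{d_y}-\frac1{\max\{n,d_x\}} .$$

In high dimensions, every shift below the threshold has a range of noise levels in which LoRA beats both FFT and the pre-trained model. At every effective rank on or above the threshold, there is a shift for which no rank does so at any noise level, to leading order. It follows that LoRA does not need a rapidly decaying spectrum. It helps on dense Gaussian shifts, and it helps on a perfectly flat spectrum exactly when $d_y>\max\{n,d_x\}$. We also derive the exact limiting risk of LoRA at every rank, for an arbitrary spectrum, in both the overdetermined and the underdetermined regime.

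## 1 Introduction

A pre-trained model can be adapted to a new task by retraining all of its weights, which is called *full fine-tuning (FFT)*. *Low-Rank Adaptation (LoRA)* [1] trains only an update of rank $r$. As $r$ grows, LoRA moves from the pre-trained model at $r=0$ to FFT at full rank.

Zindari, Mulayoff and Stich [2] compared the two methods in multivariate linear regression. They bound the excess risk of LoRA by a variance term that is linear in $r$, plus terms controlled by the spectral tail of the task shift $\Delta^\star$. They conclude that LoRA can win when $\Delta^\star$ is effectively low-rank, and they expect it to do poorly when the spectrum is flat. Their bounds hold up to constants and are informative when the tail is negligible. They do not locate the boundary between the two cases.

To ask where the boundary lies, one must decide what counts as a win. Beating FFT is not enough, since under strong noise the pre-trained model already does that, whatever the shift. The rank constraint is useful when some intermediate rank beats *both* ends of the path. Our question is therefore: *how concentrated must the spectrum of $\Delta^\star$ be to guarantee that, at some noise level, LoRA beats both FFT and the pre-trained model?*

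In this work, we answer the question with a sharp threshold on the effective rank. The threshold is high. For a square layer of width $d$, it is $d/2$ when $n\gg d$, it is $2d/3$ when $n=2d$, and it is $d$ when $n<d$. Sec. 2 describes the model. In Sec. 3, we first obtain a finite-sample guarantee below the threshold from an exact identity that couples training and test errors across ranks. We then compute the limiting risk at every rank and use it to show that the threshold cannot be raised. Sec. 4 works out examples, and Sec. 5 discusses earlier work. All proofs are in the appendix.

## 2 Problem setting and preliminaries

We use the model of [2] with Gaussian features and white noise. The data are $n$ i.i.d. pairs

$$y_i=(A_0+\Delta^\star)x_i+\varepsilon_i,\qquad x_i\sim\mathcal N(0,\Sigma),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2I_{d_y}),$$

where $\varepsilon_i$ is independent of $x_i$ and $\sigma>0$. The pre-trained model $A_0\in\mathbb R^{d_y\times d_x}$ is known, and the shift $\Delta^\star\neq0$ is deterministic. If $n>d_x$, then $\Sigma$ is any positive definite matrix. If $n<d_x$, it is a multiple of the identity. These are the feature distributions of the Gaussian propositions in [2]. We write

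$$k=\min\{n,d_x\},\quad N=\max\{n,d_x\},\quad q=N-k-1,\quad p=\min\{k,d_y\},\quad \ell=\min\{p,q\}.$$

Throughout, $d_x\ge2$ and $q\ge4$.

### 2.1 Full fine-tuning and LoRA

Let $X$ and $Y$ hold the samples as columns, and let $\widehat\Sigma=XX^\top/n$. The minimum-norm least-squares updates are [2, Props. 1 and 2]

$$\widehat\Delta_{\rm FFT}=(Y-A_0X)X^\dagger,\qquad \widehat\Delta_r=\operatorname{trunc}_r\big\{\widehat\Delta_{\rm FFT}\widehat\Sigma^{1/2}\big\}\big(\widehat\Sigma^{1/2}\big)^\dagger,\qquad 0\le r\le p,$$

where $\operatorname{trunc}_r$ keeps the $r$ largest singular values. Thus $\widehat\Delta_0=0$ and $\widehat\Delta_p=\widehat\Delta_{\rm FFT}$.

### 2.2 Expected excess risk

The expected excess risk at rank $r$ is

$$\mathcal E_r=\mathbb E\big\|(\widehat\Delta_r-\Delta^\star)\Sigma^{1/2}\big\|_{\rm F}^2 .$$

Let $\Theta=\Delta^\star\Sigma^{1/2}$, so that the pre-trained model has $\mathcal E_0=\|\Theta\|_{\rm F}^2$. The risk of FFT is

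$$\mathcal E_p=\mathcal E_0+(t-1)a,\qquad\text{where}\quad a=\frac{k}{d_x}\|\Theta\|_{\rm F}^2,\quad t=\frac{\sigma^2}{\sigma_0^2},\quad \sigma_0^2=\frac{aq}{d_yk}. \tag{1}$$

This is standard, and it also follows from Lemma 2. Here $a$ is the amount of risk that FFT would remove without noise. At the *break-even noise level* $\sigma_0$, FFT ties with the pre-trained model.

We measure the benefit of the rank constraint on a given task by

$$\operatorname{Adv}(\Delta^\star)=\sup_{\sigma>0}\ \max_{0\le r\le p}\ \frac{\min\{\mathcal E_0,\mathcal E_p\}-\mathcal E_r}{\mathcal E_0}\ \ge 0 .$$

### 2.3 Effective rank

The effective rank, the stable rank and the critical rank are defined by

$$r_{\rm eff}=\frac{\big(\sum_i\sigma_i^2(\Theta)\big)^2}{\sum_i\sigma_i^4(\Theta)},\qquad r_{\rm st}=\frac{\|\Theta\|_{\rm F}^2}{\|\Theta\|_2^2},\qquad \frac1{r_{\rm c}}=\frac1{d_x}+\frac1{d_y}-\frac1N .$$

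We always have $r_{\rm st}\le r_{\rm eff}\le\operatorname{rank}(\Delta^\star)$, with equality when the nonzero singular values of $\Theta$ are equal. We measure the distance to the threshold by

$$\delta=\frac1{r_{\rm eff}}-\frac1{r_{\rm c}} .$$

## 3 Excess risk analysis

### 3.1 A finite-sample guarantee

Suppose that the rank is raised from $i-1$ to $i$. Let $\lambda_i$ be the resulting decrease in the residual sum of squares on the training set, and let $g_i$ be the decrease in the excess risk. Both are random. The $\lambda_i$ are positive and decreasing, while the $g_i$ can have either sign. We have no closed form for an individual $\mathbb E g_i$, but one weighted sum can be computed exactly (see proof in App. III).

**Proposition 1 (Sum rule).** *For every shift and every noise level,*

$$\mathbb E\sum_{i=1}^p\lambda_ig_i=Nb-a^2\,\frac{t(k-1)(k+2)+t^2q(d_y+k+1)}{d_yk}, \tag{2}$$

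*where*

$$b=\frac{a^2d_x}{k(d_x-1)(d_x+2)}\Big(\frac{d_xk+d_x-2}{r_{\rm eff}}+d_x-k\Big). \tag{3}$$

*In particular, if $|t-1|\le1/2$, then*

$$\Big|\frac1{Na^2}\,\mathbb E\sum_{i=1}^p\lambda_ig_i-\delta\Big|\le\frac3k\Big(\frac1{r_{\rm eff}}+\frac1\ell\Big)+\frac{9|t-1|}{\ell}. \tag{4}$$

At the break-even noise level, the expected gains $\mathbb Eg_i$ sum to zero. If their sum with decreasing weights is positive, then some initial segment of them has a positive sum. That segment is a rank that beats both ends. Controlling the fluctuations of the weights gives the following result (see proof in App. III).

**Theorem 1 (Both sides of the threshold).** *There are absolute constants $C,c>0$ with the following property. Suppose that*

$$|\delta|\ge\frac{C}{\sqrt k}\Big(\frac1{r_{\rm eff}}+\frac1\ell\Big)\qquad\text{and}\qquad \Big|\frac{\sigma^2}{\sigma_0^2}-1\Big|\le\beta:=\frac{c\,|\delta|}{1/r_{\rm st}+1/\ell}.$$

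1. *If $r_{\rm eff}<r_{\rm c}$, there is a rank $0<r<p$ with $r\le12/\delta$ such that $\mathcal E_r\le\min\{\mathcal E_0,\mathcal E_p\}-\beta a$.*
2. *If $r_{\rm eff}>r_{\rm c}$, there is a rank $0<r<p$ such that $\mathcal E_r\ge\max\{\mathcal E_0,\mathcal E_p\}+\beta a$.*

When $n$, $d_x$, $d_y$ and $|n-d_x|$ are comparable, the first hypothesis only excludes effective ranks within a factor $1\pm O(d_x^{-1/2})$ of $r_{\rm c}$. The rank in part 1 is deterministic, and it is at most $24\,r_{\rm eff}$ if $r_{\rm eff}\le r_{\rm c}/2$. Part 2 shows that above the threshold the risk is not U-shaped in the rank, since some intermediate rank is worse than both ends.

### 3.2 The exact risk at every rank

To prove that the threshold is sharp, we must rule out a gain at all ranks and all noise levels. We do this in the *proportional regime*, which is defined by three conditions.

- $d_x\to\infty$, $\ n/d_x\to\bar n\in(0,\infty)\setminus\{1\}$ and $d_y/d_x\to\bar m\in(0,\infty)$.
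- $\|\Theta\|_2$ stays bounded.
- The measure that puts mass $1/d_x$ on each eigenvalue of $\Theta\Theta^\top$ converges weakly to a measure $\mu$ that is not concentrated at $0$.

We write $\bar k,\bar N,\bar q,\bar p,\bar r_{\rm c}$ for the limits of $k,N,q,p,r_{\rm c}$ divided by $d_x$. The Cauchy transform of a finite signed measure $\pi$ is $\mathcal C_\pi(z)=\int(z-x)^{-1}d\pi(x)$.

Fix $\sigma$. By classical results, the measure that puts mass $1/d_x$ on each of $\lambda_1/d_x,\dots,\lambda_p/d_x$ converges to a deterministic measure $\nu$ without atoms. Lemma 4 gives the equations that relate $\nu$ to $\mu$. For $\operatorname{Im}z>0$, let

$$h(z)=\mathcal C_\nu(z)+\frac{\bar m-\bar p}{z},\qquad \tilde h(z)=\mathcal C_\nu(z)+\frac{\bar k-\bar p}{z}.$$

These two functions determine the whole risk curve (see proof in App. IV).

**Theorem 2 (LoRA excess risk).** *In the proportional regime, there is a unique finite signed measure $\gamma$ such that*

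$$\mathcal C_\gamma(z)=\frac{\bar N}{\bar q}\cdot\frac{z\tilde h\,(1-2\sigma^2h)}{\bar q+z\tilde h\,(1-\sigma^2h)}-\frac{\bar k}{\bar q},\qquad \operatorname{Im}z>0. \tag{5}$$

*It has compact support and no atoms. If $x\in\mathbb R$ and $r/d_x\to\nu((x,\infty))$, then*

$$\frac{\mathcal E_0-\mathcal E_r}{d_x}\longrightarrow\gamma((x,\infty)).$$

Since $\nu$ has no atoms, this covers every limit of $r/d_x$ in $[0,\bar p]$. The shift may have full rank, and the same formula holds on both sides of the interpolation threshold. The shift enters (5) only through $\nu$. Hence, given the noise level, the training losses at all ranks determine the limiting test improvement at each rank.

### 3.3 Sharpness of the threshold

The extremal shifts are corners of orthogonal matrices. Let $\bar L\ge\max\{1,\bar m\}$. Let $\mu_{\bar L}$ be the measure $\mu$ obtained when $\Theta$ is the upper-left $d_y\times d_x$ block of a uniformly random $L\times L$ orthogonal matrix and $L/d_x\to\bar L$. This is Wachter's law [3]. For $\bar L=\max\{1,\bar m\}$ it is the flat spectrum. The next two results are proved in App. V.

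**Theorem 3 (Sharp threshold).** *Consider the proportional regime, and let $0<\rho\le\min\{1,\bar m\}$.*

1. *If $\rho<\bar r_{\rm c}$, then every sequence of shifts with $r_{\rm eff}/d_x\to\rho$ has $\liminf\operatorname{Adv}(\Delta^\star)>0$.*
2. *If $\rho\ge\bar r_{\rm c}$, then some sequence of shifts with $r_{\rm eff}/d_x\to\rho$ has $\operatorname{Adv}(\Delta^\star)\to0$. This holds for every sequence with $\mu=\mu_{\bar L}$, where $1/\bar L=1+1/\bar m-1/\rho$.*

At the threshold, the extremal shift makes the choice of rank irrelevant. No other spectrum has this property.

**Proposition 2 (The neutral shift).** *In the proportional regime with $\sigma$ fixed, $\max_r|\mathcal E_r-\mathcal E_0|/d_x\to0$ if and only if $\bar m\le\bar N$ and $\mu$ is the image of $\mu_{\bar N}$ under multiplication by $\sigma^2\bar N/\bar q$.*

## 4 Examples

The statements about $\operatorname{Adv}$ in this section concern the proportional regime and follow from Theorem 3. Note that $\operatorname{Adv}$ does not change when the shift is rescaled.

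**Overdetermined regime.** Here $1/r_{\rm c}=1/d_x+1/d_y-1/n$. As $n$ grows, $r_{\rm c}$ decreases to $d_xd_y/(d_x+d_y)$. This is the rank at which the two LoRA factors have as many entries as the full matrix. So a shift is below the threshold, at every sample size, whenever an adapter of rank $r_{\rm eff}$ would save parameters.

**Underdetermined regime.** Here $r_{\rm c}=d_y$. By the Cauchy–Schwarz inequality, $\rho\le\bar m$, with equality only if $\mu$ is a point mass. In that case $\bar m\le1$ and $\mu$ is a rescaling of $\mu_1$. The classification is therefore complete: $\operatorname{Adv}\to0$ if $\mu$ is a point mass, and $\liminf\operatorname{Adv}>0$ for every other spectrum.

**Dense Gaussian shifts.** Let $\Theta$ be a typical matrix with i.i.d. $\mathcal N(0,1/d_x)$ entries. Then $1/\rho=1+1/\bar m$, which exceeds $1/\bar r_{\rm c}$ by $1/\bar N$. Although this shift has no preferred directions, it has $\liminf\operatorname{Adv}>0$ at all aspect ratios.

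**Flat spectra.** Let all $\min\{d_x,d_y\}$ singular values of $\Theta$ be equal. Then $\delta=1/N-1/\max\{d_x,d_y\}$. Hence $\liminf\operatorname{Adv}>0$ if $\bar m>\max\{\bar n,1\}$, and $\operatorname{Adv}\to0$ otherwise. The expectation in [2] that a flat spectrum leaves nothing for LoRA to gain is thus correct, in this sense, precisely when $d_y\le\max\{n,d_x\}$ asymptotically.

An informal explanation of the last two examples is that the truncation uses the metric $\widehat\Sigma$. It tends to discard input directions that the sample covers poorly, and these are the directions in which FFT amplifies noise the most.

## 5 Related work

The closest work is [2], whose model and estimators we use. In other models, Arunan J [4] gives upper and lower bounds of order $rd/n$, up to logarithms, for low-rank targets, and Steele [5] studies how the best rank scales with label noise. These results concern rates, so they do not locate a threshold proportional to the dimension. Duranthon, Boncoraglio and Zdeborová [6] obtain sharp asymptotics for a rank-one adapter in an attention model. On the empirical side, Ma [7] observes a peak of the risk at intermediate ranks in transformers trained on noisy labels. Theorem 1 shows that an interior peak can also occur in one linear layer, though we do not claim that the mechanism is the same.

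In the linear model, LoRA is reduced-rank regression [8]. Oracle inequalities [9, 10] and formulas for its degrees of freedom [11] describe its error at the training inputs. Kargin [12] studies singular values and rank selection under a random design in proportional dimensions, for a coefficient matrix of fixed rank. Theorem 2 concerns the error at new inputs, and both the fitted rank and the true rank may be proportional to the dimension. Green and Romanov [13] derive limiting risks for principal components regression, which truncates the features and not the fitted responses.

For an orthogonal design, the problem becomes matrix denoising. Singular value thresholding is well understood there for signals of fixed rank [14]. For signals of proportional rank, singular vector overlaps and optimal shrinkage were derived in [15, 16, 17]. That setting corresponds formally to $\bar n\to\infty$ in Theorem 2. At finite $\bar n$, the truncation and the risk use different metrics, and this produces the term $-1/N$ in the threshold.

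Our proofs borrow several ideas. Encoding eigenvector overlaps in a weighted trace of the resolvent is due to Ledoit and Péché [18], and Gaussian integration by parts is a standard way to evaluate such traces. The measure $\nu$ comes from [19, 20]. To our knowledge, the sum rule, the threshold, its extremal shifts and formula (5) are new.

## 6 Conclusion

We determined how low the effective rank of a shift must be to guarantee that LoRA can beat both FFT and the pre-trained model. The critical value is $(1/d_x+1/d_y-1/\max\{n,d_x\})^{-1}$, and corners of orthogonal matrices show that it is sharp. It is always at least half of the largest possible rank. Thus, in this model, a benefit from an intermediate rank does not imply that the shift has a rapidly decaying spectrum.

**Limitations and future work.** We assume Gaussian features, white noise and unregularized training, and also isotropic features when $n<d_x$. Theorem 1 covers noise levels near break-even, and close to the threshold its winning rank may be proportional to the dimension. The sharpness result is asymptotic. Above the threshold, it shows that a gain is not guaranteed, and whether a particular spectrum has one must be read from Theorem 2. The thresholds for correlated noise and for anisotropic underdetermined designs remain open.

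## References

1. E. Hu et al. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.
2. A. Zindari, R. Mulayoff, S. U. Stich. LoRA vs. full fine-tuning: A theoretical perspective. arXiv:2605.19018.
3. K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.* 8, 1980.
4. Arunan J. Tight sample complexity for low-rank adaptation: Matching bounds and rank selection. arXiv:2607.27680.
5. B. Steele. Why LoRA resists label noise. arXiv:2602.00084.
6. O. Duranthon, F. Boncoraglio, L. Zdeborová. High-dimensional theory of LoRA fine-tuning in a solvable attention model. arXiv:2606.05899.
7. Y. Ma. LoRA's second descent extends beyond parameter parity. arXiv:2610.04507.
8. A. J. Izenman. Reduced-rank regression for the multivariate linear model. *J. Multivariate Anal.* 5, 1975.
9. F. Bunea, Y. She, M. Wegkamp. Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann. Statist.* 39, 2011.
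10. C. Giraud. Low rank multivariate regression. arXiv:1009.5165.
11. A. Mukherjee, K. Chen, N. Wang, J. Zhu. On the degrees of freedom of reduced-rank estimators in multivariate regression. arXiv:1210.2464.
12. V. Kargin. On estimation in the reduced-rank regression with a large number of responses and predictors. arXiv:1409.6779.
13. A. Green, E. Romanov. The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.
14. M. Gavish, D. Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. arXiv:1305.5870.
15. E. Troiani, V. Erba, F. Krzakala, A. Maillard, L. Zdeborová. Optimal denoising of rotationally invariant rectangular matrices. arXiv:2203.07752.
16. I. Landau, G. Mel, S. Ganguli. Singular vectors of sums of rectangular random matrices and optimal estimation of high-rank signals: The extensive spike model. *Phys. Rev. E* 108, 2023.
17. F. Pourkamali, N. Macris. Rectangular rotational invariant estimator for high-rank matrix estimation. arXiv:2403.04615.
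18. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151, 2011.
19. J. W. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55, 1995.
20. R. B. Dozier, J. W. Silverstein. On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices. *J. Multivariate Anal.* 98, 2007.
21. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
22. D. von Rosen. Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15, 1988.
23. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
24. B. Collins, P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* 264, 2006.
25. A. Nica, R. Speicher. *Lectures on the Combinatorics of Free Probability*. Cambridge University Press, 2006.

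# Appendix

## I Summary of notation

| Symbol | Meaning |
|---|---|
| $d,\ m$ | $d_x,\ d_y$ |
| $G_r$ | the expected gain $\mathcal E_0-\mathcal E_r=\sum_{i\le r}\mathbb Eg_i$ |
| $\mathcal W_k(N)$ | the law of $Q^\top Q$ for a standard Gaussian $Q\in\mathbb R^{N\times k}$ |
| $\psi_\pi(z)$ | $\int x(z-x)^{-1}d\pi(x)=z\,\mathcal C_\pi(z)-\pi(\mathbb R)$ |
| $\kappa$ | $\sigma^2\bar N/\bar q$ |
| $\lesssim$ | inequality up to an absolute constant |

Since $\{n,d\}=\{k,N\}$, the definitions in (1) give

$$n\|\Theta\|_{\rm F}^2=Na,\qquad \sigma^2=\frac{taq}{mk}\le\frac{tNa}{mk}. \tag{6}$$

## II Useful lemmas

**Lemma 1 (Standard facts).** *Let $K\sim\mathcal W_k(N)$.*

(a) *For all $N$ and $k$, $\ \mathbb EK=NI$ and $\mathbb EK^2=N(N+k+1)I$.*

(b) *For $q=N-k-1\ge4$,*

$$\mathbb E\operatorname{Tr}K^{-1}=\frac kq,\qquad \mathbb E\operatorname{Tr}K^{-2}=\frac{k(k+q)}{(q+1)q(q-2)},$$

$$\mathbb E(\operatorname{Tr}K^{-1})^2\le\frac{k^2}{q(q-2)},\qquad \mathbb E[\operatorname{Tr}K\operatorname{Tr}K^{-1}]=\frac{(Nk-2)k}{q}.$$

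(c) *For $q\ge4$ and $y\ge1$, $\ \mathbb P\big(\|K^{-1}\|_2^{1/2}\ge ye\sqrt N/(q+2)\big)\le y^{-(q+1)}$.*

(d) *If $Q$ is standard Gaussian with $j$ columns and $A$ is fixed, then $\mathbb E\|AQ\|_2^2\lesssim\|A\|_{\rm F}^2+j\|A\|_2^2$.*

*Proof.* Part (a) and the first two formulas in (b) are classical [21, 22]. The third follows from $1/(K^{-1})_{ii}\sim\chi^2_{q+2}$ and Cauchy–Schwarz. For the fourth, $\operatorname{Tr}K\sim\chi^2_{Nk}$ is independent of the scale-invariant quantity $\operatorname{Tr}K\operatorname{Tr}K^{-1}$. Hence $\mathbb E\operatorname{Tr}K^{-1}=\mathbb E[\operatorname{Tr}K\operatorname{Tr}K^{-1}]/(Nk-2)$. Part (c) is [23, Prop. 10.4]. Part (d) follows from the Chevet–Gordon bound $\mathbb E\|AQ\|_2\le\|A\|_{\rm F}+\sqrt j\|A\|_2$ [23, Prop. 10.1] and the Gaussian Poincaré inequality. ∎

The next lemma puts the two regimes in a common form.

**Lemma 2 (Canonical form).** *Let $U\in\mathbb R^{d\times k}$ be uniformly distributed with orthonormal columns, let $K\sim\mathcal W_k(N)$, and let $Z\in\mathbb R^{m\times k}$ be standard Gaussian, all independent. Define*

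$$F=UK^{1/2},\quad M=\Theta F,\quad T=M+\sigma Z,\quad S=TT^\top,\quad \Gamma=MK^{-1}M^\top-\sigma^2ZK^{-1}Z^\top .$$

*These matrices can be coupled with the data so that the following hold.*

(a) *The numbers $\lambda_1>\dots>\lambda_p$ are the nonzero eigenvalues of $S$. If $u_i$ are the corresponding unit eigenvectors, then $g_i=u_i^\top\Gamma u_i$. Moreover, $u^\top\Gamma u=0$ for $u\in\ker S$.*

(b) *$FF^\top\sim\mathcal W_d(n)$, and $F$ has density proportional to $(\det F^\top F)^{(n-k)/2}e^{-\|F\|_{\rm F}^2/2}$.*

*Proof.* Let $P_r$ be the projection onto the top $r$ left singular vectors of $\widehat\Delta_{\rm FFT}X$. These are also the top left singular vectors of $\widehat\Delta_{\rm FFT}\widehat\Sigma^{1/2}$. The rows of $\widehat\Delta_{\rm FFT}$ lie in the range of $\widehat\Sigma$, so $\widehat\Delta_r=P_r\widehat\Delta_{\rm FFT}$. Our assumptions on $\Sigma$ give $X^\dagger\Sigma^{1/2}=(\Sigma^{-1/2}X)^\dagger$. We may therefore assume that $\Sigma=I$ and $\Delta^\star=\Theta$.

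Let $V\in\mathbb R^{n\times k}$ be a uniformly random orthonormal basis of the row space of $X$. Set $F=XV$ and $\sigma Z=[\varepsilon_1,\dots,\varepsilon_n]V$. Then $Z$ is standard Gaussian and independent of $F$, and $FF^\top=XX^\top$. The law of $F$ is invariant under orthogonal transformations on both sides, and $F$ has the singular values of $X$. So $K=F^\top F$ and $U=FK^{-1/2}$ have the stated joint law. A standard Gaussian $d\times k$ matrix has the same description with $\mathcal W_k(d)$ in place of $\mathcal W_k(N)$. The ratio of the two Wishart densities is proportional to $(\det K)^{(N-d)/2}$, and $N-d=n-k$. This proves (b).

Since $X=FV^\top$, we have $\widehat\Delta_{\rm FFT}=TK^{-1}F^\top$ and $\widehat\Delta_{\rm FFT}X=TV^\top$. The matrix $T$ has a density, so almost surely $S$ has $p$ distinct nonzero eigenvalues. Thus $P_r=\sum_{i\le r}u_iu_i^\top$, and the residual sum of squares at rank $r$ is $\|Y-A_0X\|_{\rm F}^2-\operatorname{Tr}(P_rS)$. This identifies the $\lambda_i$. Next,

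$$\|\Theta\|_{\rm F}^2-\|P_rTK^{-1}F^\top-\Theta\|_{\rm F}^2=\operatorname{Tr}\big(P_r(2M-T)K^{-1}T^\top\big).$$

The matrix $\Gamma$ is the symmetric part of $(2M-T)K^{-1}T^\top=(M-\sigma Z)K^{-1}T^\top$. This gives both claims about $\Gamma$. ∎

In particular, $\sum_ig_i=\operatorname{Tr}\Gamma$ and $\sum_ig_i^2\le\|\Gamma\|_{\rm F}^2$. Let $H=U^\top\Theta^\top\Theta U$. It has the same nonzero eigenvalues as $MK^{-1}M^\top$, and $\mathbb EH=(a/k)I$. Together with Lemma 1(b), this gives

$$G_p=(1-t)a,\qquad G_r\le a\quad\text{for all }r. \tag{7}$$

**Lemma 3 (Moments and fluctuations).** *We have $\mathbb E\operatorname{Tr}H^2=b$, with $b$ as in (3). Moreover,*

$$\mathbb E\|\Gamma\|_{\rm F}^2\lesssim(1+t)^2a^2\Big(\frac1{r_{\rm eff}}+\frac1\ell\Big), \tag{8}$$

$$\sum_{i=1}^p\operatorname{Var}\lambda_i\lesssim(1+t)^2\frac{(Na)^2}{k}\Big(\frac1{r_{\rm eff}}+\frac1\ell\Big), \tag{9}$$

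$$\mathbb E\lambda_1\lesssim(1+t)Na\Big(\frac1{r_{\rm st}}+\frac1\ell\Big). \tag{10}$$

*Proof.* Let $A=\Theta^\top\Theta$. The fourth moments of the uniform distribution on the sphere give

$$\mathbb EH_{11}^2=\frac{2\operatorname{Tr}A^2+(\operatorname{Tr}A)^2}{d(d+2)}.$$

Completing $U$ to a uniformly random orthogonal matrix gives $d\,\mathbb EH_{11}^2+d(d-1)\mathbb EH_{12}^2=\operatorname{Tr}A^2$. Hence

$$\mathbb E\operatorname{Tr}H^2=k\,\mathbb EH_{11}^2+k(k-1)\mathbb EH_{12}^2=\frac{k\big[(dk+d-2)\operatorname{Tr}A^2+(d-k)(\operatorname{Tr}A)^2\big]}{d(d-1)(d+2)} .$$

This equals $b$, because $\operatorname{Tr}A=ad/k$ and $\operatorname{Tr}A^2=(\operatorname{Tr}A)^2/r_{\rm eff}$. We can rewrite it as

$$\frac b{a^2}=\Big(1+\frac{(d-k)(d-2)}{k(d-1)(d+2)}\Big)\frac1{r_{\rm eff}}+\Big(\frac1k-\frac1d\Big)\Big(1-\frac{d-2}{(d-1)(d+2)}\Big). \tag{11}$$

In particular, $b\le a^2(2/r_{\rm eff}+1/k)$.

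*Proof of (8).* The matrix $\Gamma$ is a difference of two positive semidefinite matrices. So

$$\mathbb E\|\Gamma\|_{\rm F}^2\le b+\sigma^4\,\mathbb E\|ZK^{-1}Z^\top\|_{\rm F}^2=b+\sigma^4\,\mathbb E\big[m(\operatorname{Tr}K^{-1})^2+m(m+1)\operatorname{Tr}K^{-2}\big].$$

By Lemma 1(b) and (6), the last term is $\lesssim t^2a^2(1/m+1/k+1/q)$.

*Proof of (9).* If $n<d$, the entries of $F$ are independent standard Gaussians. If $n>d$, the law of $S$ does not change when $F$ is replaced by the Cholesky factor of $FF^\top$, by the rotation invariance of $Z$. By Bartlett's decomposition [21], the nonzero entries of this factor are independent. Each is a standard Gaussian or the norm of a standard Gaussian vector. In both cases, the pair $(F,Z)$ satisfies the Poincaré inequality with constant $1$.

The function $T\mapsto\lambda_i$ is locally Lipschitz, with gradient $2u_iu_i^\top T$ almost everywhere. Hence $\operatorname{Var}\lambda_i\le4\,\mathbb E\big[\lambda_i\,u_i^\top(\Theta\Theta^\top+\sigma^2I)u_i\big]$. We sum over $i$ and use $\mathbb ES=n\Theta\Theta^\top+k\sigma^2I$ to obtain

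$$\sum_i\operatorname{Var}\lambda_i\le4\Big(\frac{n\|\Theta\|_{\rm F}^4}{r_{\rm eff}}+2n\sigma^2\|\Theta\|_{\rm F}^2+mk\sigma^4\Big)\le\frac{4(Na)^2}{k}\Big(\frac1{r_{\rm eff}}+\frac{2t+t^2}{m}\Big).$$

The last step uses (6).

*Proof of (10).* We have $\lambda_1\le2\|M\|_2^2+2\sigma^2\|Z\|_2^2$. By Lemmas 1(d) and 2(b),

$$\mathbb E\lambda_1\lesssim\|\Theta\|_{\rm F}^2+n\|\Theta\|_2^2+\sigma^2(m+k)\le Na\Big(\frac1n+\frac1{r_{\rm st}}+\frac tk+\frac tm\Big).\qquad∎$$

## III Finite-sample analysis

### III.1 Proof of Proposition 1

By Lemma 2, $\sum_i\lambda_ig_i=\operatorname{Tr}(S\Gamma)$. We first average over $Z$. The terms of odd degree vanish, and

$$\mathbb EZZ^\top=kI,\qquad \mathbb E_Z\,ZK^{-1}Z^\top=(\operatorname{Tr}K^{-1})I,\qquad \mathbb E(Z^\top Z)^2=m(m+k+1)I.$$

Therefore

$$\mathbb E_Z\operatorname{Tr}(S\Gamma)=\operatorname{Tr}(KH^2)+\sigma^2k\operatorname{Tr}H-\sigma^2\operatorname{Tr}(K^{-1})\operatorname{Tr}(KH)-\sigma^4m(m+k+1)\operatorname{Tr}K^{-1}.$$

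The matrices $H$ and $K$ are independent. Lemmas 1 and 3 give

$$\mathbb E\operatorname{Tr}(S\Gamma)=Nb+\sigma^2a\Big(k-\frac{Nk-2}{q}\Big)-\sigma^4\,\frac{mk(m+k+1)}{q}.$$

Now use $Nk-2-kq=(k-1)(k+2)$ and $\sigma^2=taq/(mk)$. This proves (2).

Write (2) as $\mathbb E\operatorname{Tr}(S\Gamma)/(Na^2)=b/a^2-\theta(t)$. Then

$$\theta(1)=\frac1m+\frac q{Nk}+\frac{q-2}{mNk}=\frac1m+\frac1k-\frac1N-\frac1{Nk}+\frac{q-2}{mNk}.$$

By (11), $b/a^2$ differs from $1/r_{\rm eff}+1/k-1/d$ by at most $1/(kr_{\rm eff})+1/(kd)$. Subtracting gives (4) at $t=1$. Finally, $\theta$ is a nonnegative combination of $t$ and $t^2$. So for $|t-1|\le1/2$ we have $|\theta(t)-\theta(1)|\le3|t-1|\theta(1)\le9|t-1|/\ell$. ∎

### III.2 Proof of Theorem 1

We have $1/r_{\rm eff}\le1/r_{\rm st}$ and $1/r_{\rm c}\le2/\ell$, so $\beta\le2c$. We take $c\le1/4$, which ensures $|t-1|\le1/2$.

Let $\Lambda_i=\mathbb E\lambda_i$ and $\Lambda_{p+1}=0$. Summation by parts gives

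$$W:=\sum_{i=1}^p\Lambda_i\,\mathbb Eg_i=\sum_{r=1}^p(\Lambda_r-\Lambda_{r+1})\,G_r. \tag{12}$$

The weights on the right are nonnegative and sum to $\Lambda_1$. By Cauchy–Schwarz, (8) and (9),

$$\Big|W-\mathbb E\sum_i\lambda_ig_i\Big|\le\Big(\sum_i\operatorname{Var}\lambda_i\Big)^{1/2}\big(\mathbb E\|\Gamma\|_{\rm F}^2\big)^{1/2}\lesssim\frac{Na^2}{\sqrt k}\Big(\frac1{r_{\rm eff}}+\frac1\ell\Big).$$

Also $9|t-1|/\ell\le9c|\delta|$. Hence, for $C$ large enough and $c$ small enough, (4) implies

$$|W-Na^2\delta|\le\tfrac12Na^2|\delta|. \tag{13}$$

By (10), we can decrease $c$ further so that

$$\frac{Na^2|\delta|}{4\Lambda_1}\ge2\beta a. \tag{14}$$

*Part 1.* Let $\delta>0$, and let $r_0$ be the smallest integer greater than $12/\delta$. We have $\sum_i\Lambda_i=Na+taq\le3Na$. If $r_0\le p$, it follows that $\Lambda_{r_0}\le3Na/r_0$. By (7), the ranks $r\ge r_0$ then contribute at most $a\Lambda_{r_0}\le Na^2\delta/4$ to (12). If $r_0>p$, there are no such ranks. In either case, (13) shows that the ranks $r\le12/\delta$ contribute at least $Na^2\delta/4$. By (14), one of them has $G_r\ge2\beta a$. Since $|G_p|\le\beta a$, this rank is less than $p$ and satisfies $G_r\ge\max\{0,G_p\}+\beta a$.

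*Part 2.* Let $\delta<0$. By (12)–(14), some rank has $G_r\le-2\beta a$. It is less than $p$ and satisfies $G_r\le\min\{0,G_p\}-\beta a$. ∎

## IV The limiting excess risk

From now on we work in the proportional regime. Constants in $O(\cdot)$ may depend on the sequence of problems, on $\sigma$ and on $z$.

### IV.1 The training spectrum

**Lemma 4.** *The empirical measure in Sec. 3.2 converges weakly in probability to a compactly supported measure $\nu$ without atoms. For $\operatorname{Im}z>0$, define*

$$\phi=z\tilde h(1-\sigma^2h)-\bar k=zh(1-\sigma^2\tilde h)-\bar m,\qquad w=z(1-\sigma^2h)(1-\sigma^2\tilde h). \tag{15}$$

*Then $\operatorname{Im}\phi<0$, and*

$$\phi=\psi_\mu(\omega),\qquad\text{where}\quad\omega=\frac{w}{\bar n+\phi}. \tag{16}$$

*Proof.* We use two published theorems, stated in our normalization of mass $1/d$ per eigenvalue.

By Lemma 2(b), $MM^\top/n$ is a sample covariance matrix with population covariance $\Theta\Theta^\top$. By [19, Thm. 1.1], the spectrum of $MM^\top/d$ converges to a deterministic measure $\pi$ of mass $\bar m$ that satisfies

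$$\mathcal C_\pi(v)=\int\frac{d\mu(x)}{v-x\,(\bar n+\psi_\pi(v))},\qquad \operatorname{Im}v>0. \tag{17}$$

The matrix $T$ is $M$ plus independent i.i.d. noise. By [20, Thm. 1.1], the spectrum of $S/d$ converges to a deterministic measure whose Cauchy transform $h$ satisfies

$$\frac{h}{1-\sigma^2h}=\int\frac{d\pi(x)}{w-x},\qquad \operatorname{Im}z>0. \tag{18}$$

Removing the $m-p$ zero eigenvalues gives $\nu$. Both $\pi$ and $\nu$ have compact support, because $\|M\|_2^2/d$ and $\|T\|_2^2/d$ are bounded by a constant with probability tending to one. By (17), $\pi$ is not concentrated at $0$.

The two expressions for $\phi$ agree because $z\tilde h-\bar k=zh-\bar m$. Since $\operatorname{Im}h<0$, the left side of (18) has negative imaginary part. Hence $\operatorname{Im}w>0$. Multiplying (18) by $w$ gives $\phi=\psi_\pi(w)$, so $\operatorname{Im}\phi<0$. Taking $v=w$ in (17) and multiplying by $w$ gives (16).

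Suppose that $\nu$ has an atom at $x\ge0$, and let $z=x+iy$ with $y\downarrow0$. Then $iyh$ and $iy\tilde h$ have positive limits. Since $|z|\ge y$, we get $|w|\to\infty$. The right side of (18) then tends to $0$, while the left side tends to $-1/\sigma^2$. This is a contradiction. ∎

### IV.2 Proof of Theorem 2

Fix $z$ with $\operatorname{Im}z>0$, and set $\zeta=d\cdot z$. Define the resolvents

$$R=(\zeta I_m-TT^\top)^{-1},\qquad \tilde R=(\zeta I_k-T^\top T)^{-1}.$$

They are symmetric, they have norm $O(1/d)$, and $RT=T\tilde R$. By Lemma 4 and boundedness, $\operatorname{Tr}R\to h$ and $\operatorname{Tr}\tilde R\to\tilde h$ in $L^2$. Let

$$B=\zeta\operatorname{Tr}(K^{-1}\tilde R),\qquad D=\operatorname{Tr}(RMK^{-1}T^\top),\qquad J=\sigma\operatorname{Tr}(RZK^{-1}T^\top).$$

Recall that $\Gamma$ is the symmetric part of $(M-\sigma Z)K^{-1}T^\top$. Also $T^\top RT=\zeta\tilde R-I$. Thus

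$$\operatorname{Tr}(R\Gamma)=D-J,\qquad D+J=B-\operatorname{Tr}K^{-1}. \tag{19}$$

By Gaussian concentration and Lemma 1(c), every fixed moment of $\|F\|_2/\sqrt d$, $\|Z\|_2/\sqrt d$ and $d\|K^{-1}\|_2$ is bounded for large $d$. In particular, $B$, $D$ and $J$ are bounded in $L^2$.

We obtain two more equations by integration by parts. To compute divergences, we use that the linear map $E\mapsto A_1EA_2$ has trace $\operatorname{Tr}A_1\operatorname{Tr}A_2$, and that $E\mapsto A_1E^\top A_2$ has trace $\operatorname{Tr}(A_1^\top A_2)$.

**Integration by parts in the noise.** We have $J=\sigma\operatorname{Tr}(Z^\top T\tilde RK^{-1})$. The derivative of $T\mapsto T\tilde RK^{-1}$ in the direction $E$ is

$$E\tilde RK^{-1}+T\tilde R\,(T^\top E+E^\top T)\,\tilde RK^{-1}.$$

So the divergence of this map is

$$\big(m+\operatorname{Tr}(RS)\big)\operatorname{Tr}(\tilde RK^{-1})+\operatorname{Tr}(\tilde RT^\top T\tilde RK^{-1}).$$

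The first term equals $B\operatorname{Tr}R$, because $m+\operatorname{Tr}(RS)=\zeta\operatorname{Tr}R$. The second is $O(1/d)$ in $L^1$. Gaussian integration by parts, conditionally on $F$, gives

$$\mathbb EJ=\sigma^2h\,\mathbb EB+o(1). \tag{20}$$

**Integration by parts in the design.** Fix $Z$ and consider the field $\Psi(F)=FK^{-1}\tilde R$, where $K=F^\top F$ and $T=\Theta F+\sigma Z$. Its derivative in the direction $E$ is

$$(I_d-FK^{-1}F^\top)EK^{-1}\tilde R-FK^{-1}E^\top FK^{-1}\tilde R+FK^{-1}\tilde R\,(T^\top\Theta E+E^\top\Theta^\top T)\,\tilde R .$$

Hence

$$\operatorname{div}\Psi=(d-k-1)\frac B\zeta+D\operatorname{Tr}\tilde R+\operatorname{Tr}(\tilde RK^{-1}M^\top T\tilde R).$$

The last term is again $O(1/d)$ in $L^1$. By Lemma 2(b), the gradient of the log-density of $F$ is $(n-k)FK^{-1}-F$. Therefore

$$\mathbb E\operatorname{div}\Psi=\mathbb E\operatorname{Tr}\big((F-(n-k)FK^{-1})^\top\Psi\big)=\mathbb E\operatorname{Tr}\tilde R-(n-k)\frac{\mathbb EB}\zeta .$$

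To justify this near rank-deficient $F$, multiply $\Psi$ by a Lipschitz cutoff that vanishes for $\sigma_{\min}(F)\le\epsilon$ and equals $1$ for $\sigma_{\min}(F)\ge2\epsilon$. For fixed dimensions, the extra term is at most a constant times $\mathbb E\big[\|K^{-1}\|_2\mathbf 1\{\sigma_{\min}(F)\le2\epsilon\}\big]$. This tends to $0$ with $\epsilon$.

Since $(n-k)+(d-k-1)=q$, we conclude that

$$\bar q\,\mathbb EB=z\tilde h\,(1-\mathbb ED)+o(1). \tag{21}$$

**Solving the equations.** By (19) and (20), $\mathbb ED=(1-\sigma^2h)\mathbb EB-\bar k/\bar q+o(1)$. Substituting this in (21) gives

$$\big(\bar q+z\tilde h(1-\sigma^2h)\big)\,\mathbb EB=\frac{\bar N}{\bar q}\,z\tilde h+o(1).$$

The coefficient on the left equals $\bar N+\phi$, which is nonzero by Lemma 4. Also

$$\mathbb E\operatorname{Tr}(R\Gamma)=(1-2\sigma^2h)\,\mathbb EB-\frac{\bar k}{\bar q}+o(1).$$

So $\mathbb E\operatorname{Tr}(R\Gamma)$ converges to the right side of (5).

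**From transforms to ranks.** For a Borel set $I$, define

$$\gamma_d(I)=\frac1d\,\mathbb E\sum_{i\le p}g_i\mathbf 1\{\lambda_i/d\in I\},\qquad \nu_d(I)=\frac1d\,\mathbb E\sum_{i\le p}\mathbf 1\{\lambda_i/d\in I\}.$$

By Lemma 2(a), $\mathcal C_{\gamma_d}(z)=\mathbb E\operatorname{Tr}(R\Gamma)$. By (8), $\mathbb E\|\Gamma\|_{\rm F}^2=O(d)$. Cauchy–Schwarz then gives $|\gamma_d|(I)=O(\nu_d(I)^{1/2})$, uniformly in $I$.

Since $\nu_d\to\nu$, the positive and negative parts of $\gamma_d$ are bounded and tight. Their subsequential limits have no atoms and are supported in the support of $\nu$. Every subsequential limit of $\gamma_d$ has Cauchy transform (5), and a finite signed measure is determined by its Cauchy transform. Hence $\gamma$ exists and is unique, and $\gamma_d((x,\infty))\to\gamma((x,\infty))$ for every $x$.

Finally, let $r/d\to\nu((x,\infty))$, and let $\hat r$ be the number of $i\le p$ with $\lambda_i/d>x$. By Lemma 4, $\mathbb E|r-\hat r|=o(d)$. Therefore

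$$\big|G_r-d\,\gamma_d((x,\infty))\big|\le\mathbb E\big[|r-\hat r|^{1/2}\|\Gamma\|_{\rm F}\big]=o(d).\qquad∎$$

## V Sharpness

We first express (5) in terms of the shift. By (15), its right side equals $(\phi-\kappa zh\tilde h)/(\bar N+\phi)$. Equations (15) and (16) also give

$$zh\tilde h=\frac{(\bar k+\phi)(\bar m+\phi)}{w}=\frac{(\bar k+\phi)(\bar m+\phi)}{\omega(\bar n+\phi)}=\frac{(1+\phi)(\bar m+\phi)}{\omega(\bar N+\phi)} .$$

The last step uses $\{\bar n,1\}=\{\bar k,\bar N\}$. Hence

$$\mathcal C_\gamma(z)=\frac{\phi}{\bar N+\phi}-\kappa\,\frac{(1+\phi)(\bar m+\phi)}{\omega(\bar N+\phi)^2},\qquad \phi=\psi_\mu(\omega). \tag{22}$$

Next we recall the equation of Wachter's law. Two independent uniformly random projections are asymptotically free [24]. A projection of normalized trace $\tau$ has $S$-transform $(1+y)/(\tau+y)$, and $S$-transforms of free elements multiply [25, Lecture 18]. For the traces $1/\bar L$ and $\bar m/\bar L$, this says that $\psi=\psi_{\mu_{\bar L}}(\omega)$ satisfies

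$$\omega\,\psi\,(\bar L+\psi)=(1+\psi)(\bar m+\psi). \tag{23}$$

Expanding (23) in powers of $1/\omega$ determines the moments $m_j=\int x^jd\mu_{\bar L}$, $j\ge1$, recursively. The first two satisfy

$$m_1=\frac{\bar m}{\bar L},\qquad \lim\frac d{r_{\rm eff}}=\frac{m_2}{m_1^2}=1+\frac1{\bar m}-\frac1{\bar L}. \tag{24}$$

### V.1 Proof of Theorem 3

*Part 1.* Here $d\cdot\delta$ has a positive limit, while $1/r_{\rm eff}$, $1/r_{\rm st}$ and $1/\ell$ are $O(1/d)$. So Theorem 1 applies at $\sigma=\sigma_0$ for large $d$, with $\beta$ bounded away from zero. It gives $\operatorname{Adv}\ge\beta a/\mathcal E_0=\beta k/d$.

*Part 2.* The assumption $\bar r_{\rm c}\le\rho\le\min\{1,\bar m\}$ is equivalent to $\max\{1,\bar m\}\le\bar L\le\bar N$. Thus $\mu_{\bar L}$ is defined, and typical corners of orthogonal matrices give a sequence with this limit. Take any such sequence. By (24), $r_{\rm eff}/d\to\rho$.

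**A fixed noise level.** Let $\alpha=\bar L/\bar N\le1$ and $s=\phi/(\bar N+\phi)$. Then $(\bar L+\phi)/(\bar N+\phi)=\alpha+(1-\alpha)s$. Substituting (23) in (22) gives, for large $|z|$,

$$\mathcal C_\gamma=(1-\kappa\alpha)\,s-\kappa(1-\alpha)\,s^2. \tag{25}$$

By Lemma 4, $s$ maps the upper half-plane analytically into the lower half-plane. By (15), it extends analytically to a neighborhood of infinity, is real for large real $z$, and vanishes at infinity. The Nevanlinna representation therefore gives $s=\mathcal C_\eta$ for a finite *positive* measure $\eta$ with compact support.

We claim that for every $f\in C^1(\mathbb R)$,

$$\int f\,d\gamma=(1-\kappa\alpha)\int f\,d\eta-\kappa(1-\alpha)\iint\frac{f(x)-f(y)}{x-y}\,d\eta(x)\,d\eta(y), \tag{26}$$

where the quotient is $f'(x)$ on the diagonal. For $f(x)=(z-x)^{-1}$, the quotient is $(z-x)^{-1}(z-y)^{-1}$, so (26) is exactly (25). Expanding in $1/z$ gives (26) for polynomials. The general case follows by $C^1$ approximation on a compact interval.

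Taking $f=1$ shows that $\gamma(\mathbb R)=(1-\kappa\alpha)\eta(\mathbb R)$. Now let $f$ be nondecreasing with $0\le f\le1$. The double integral is nonnegative, so $\int f\,d\gamma\le\max\{0,\gamma(\mathbb R)\}$. Letting $f$ tend to the indicator of $(x,\infty)$, we obtain

$$\gamma((x,\infty))\le\max\{0,\gamma(\mathbb R)\}\qquad\text{for all }x. \tag{27}$$

**Uniformity in the noise level and the rank.** Suppose that $\operatorname{Adv}$ does not tend to $0$. The risk $\mathcal E_0$ is of order $d$. So along a subsequence there are noise levels $\sigma_d$, ranks $r$ and a constant $c'>0$ with

$$G_r-\max\{0,G_p\}\ge c'd. \tag{28}$$

We may assume that $r/d$ converges and that $\sigma_d\to\sigma\in[0,\infty]$. There are three cases.

*Case $0<\sigma<\infty$.* All risks are homogeneous of degree two in $(\Theta,\sigma_d)$. Multiplying both by $\sigma/\sigma_d\to1$ fixes the noise level and leaves $\mu$ unchanged. Choose $x$ with $\nu((x,\infty))=\lim r/d$. Theorem 2 gives $G_r/d\to\gamma((x,\infty))$ and $G_p/d\to\gamma(\mathbb R)$. So (27) contradicts (28).

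*Case $\sigma=0$.* By (6) and (7), $G_r-G_p\le ta=\sigma_d^2mk/q=o(d)$. This contradicts (28).

*Case $\sigma=\infty$.* We work with $\Sigma=I$, as in Lemma 2. Since $\widehat\Delta_r$ has rank $r$,

$$G_r\le\mathbb E\big[2\sqrt r\,\|\Theta\|_2\|\widehat\Delta_r\|_{\rm F}-\|\widehat\Delta_r\|_{\rm F}^2\big]\le2r\|\Theta\|_2^2-\tfrac12\mathbb E\|\widehat\Delta_r\|_{\rm F}^2 .$$

Moreover,

$$\|\widehat\Delta_r\|_{\rm F}^2=\operatorname{Tr}(P_rTK^{-1}T^\top)\ge\frac rp\cdot\frac{\|T\|_{\rm F}^2}{\|K\|_2}.$$

Averaging over $Z$ and applying Jensen's inequality gives $\mathbb E\|\widehat\Delta_r\|_{\rm F}^2\ge r\sigma_d^2\,mk/(p\,\mathbb E\|K\|_2)$. By Lemma 1(d), $\mathbb E\|K\|_2=O(d)$, so this is at least a positive constant times $r\sigma_d^2$. Hence $G_r\le0$ for large $d$, which again contradicts (28). ∎

### V.2 Proof of Proposition 2

By Theorem 2 and a subsequence argument, $\max_r|G_r|/d\to0$ if and only if $\gamma=0$. By (22), this is equivalent to

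$$\omega\,\psi_\mu(\omega)\big(\bar N+\psi_\mu(\omega)\big)=\kappa\big(1+\psi_\mu(\omega)\big)\big(\bar m+\psi_\mu(\omega)\big) \tag{29}$$

at $\omega=\omega(z)$, for all large $|z|$. We have $\omega(z)=z/\bar n+O(1)$ near infinity. By analytic continuation, the condition is that (29) holds for all large $|\omega|$.

Equation (29) is (23) with $\bar L=\bar N$ and with $\omega/\kappa$ in place of $\omega$. If $\bar m\le\bar N$, the image of $\mu_{\bar N}$ under multiplication by $\kappa$ therefore satisfies it.

Conversely, suppose that $\mu$ satisfies (29). The expansion leading to (24) gives $\lim d/r_{\rm eff}=1+1/\bar m-1/\bar N$. Since $r_{\rm eff}\le d$, this forces $\bar m\le\bar N$. Equation (29) determines all moments of $\mu$ of positive order, and $\mu$ has mass $\bar m$ and compact support. So $\mu$ is the stated image of $\mu_{\bar N}$. ∎
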